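# Posterior collapse onto principal ignorability in polynomial outcome models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without principal ignorability, principal causal effects for a continuous intermediate can be only partially identified, and a posterior distribution is often used to convey the remaining uncertainty. We determine how far this strategy extends in finite-dimensional polynomial outcome models, with Gaussian strata of known distribution and Gaussian errors of common variance. Suppose the true outcome is linear, with constant slope, in the unobserved intermediate. This is exactly when the error variance is unidentified. Under any bounded, continuous, positive prior density, the posterior then concentrates on the end of the partial identification region where principal ignorability holds in the arm with the smaller residual variance. The only exception occurs when the residual variances differ and that arm's model has a single term involving the unobserved intermediate. One additional term, or equal residual variances in the linear model itself, can therefore drive the coverage of credible intervals to zero. We bound the speed of this collapse, and we give a lower bound on the order to which a prior must vanish at principal ignorability in order to prevent it. Both bounds are exact for varying-coefficient models. In an example where treatment changes no outcome, the posterior converges to the effects expected of a valid surrogate.

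## 1. Introduction

Principal stratification [4] defines causal effects within subpopulations that share both potential values of a post-treatment variable. Only one of these values is observed for each unit. Principal ignorability resolves this by requiring that the mean outcome not depend on the unobserved value. A common alternative is to model the outcome and both potential intermediates jointly [1, 8, 18].

Wu and Antonelli [20] showed that this alternative yields only partial identification in a linear Gaussian model. They derived the partial identification region and narrowed it with a same sign assumption and a dominant observed effect assumption, both imposed through truncated priors. They then proposed carrying the approach over to flexible outcome models. For this to work, the posterior must remain spread over the region. Standard theory suggests that it will, since in regular problems the limiting posterior is the prior conditioned on the identified parameters [7, 12].

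Several other difficulties with such inference are known. Credible sets can be strictly smaller than the region [12], and flat priors on coefficients can favor strong confounding [21]. Enlarging a model can produce identification that is of little practical use [6]. Linero [11] showed that independent priors in high dimensions place selection bias near zero before any data are seen. Feller et al. [3] found that maximum likelihood estimates pile up at zero in weakly separated principal stratification mixtures. Recent sharp sensitivity bounds [2, 13] instead treat the size of the violation as a sensitivity parameter.

The closest results to ours concern singular models. Watanabe [19] showed that the most singular parameter values dominate the marginal likelihood. Rousseau and Mengersen [15] found a threshold on the prior that decides whether the surplus components of an overfitted mixture are emptied. We apply this way of thinking to a problem in which the observationally equivalent parameters imply different causal effects.

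Our first contribution is to show that the Bayesian strategy of [20] does not survive the addition of a single polynomial term. Under ordinary priors and the Gaussian assumptions of Section 2, we determine exactly when the posterior collapses to one end of the region. This happens in fixed dimension, with a correctly specified model and a violation of any fixed size. Our second contribution is to quantify the collapse and the change of prior needed to stop it. The partial identification region itself is the one found in [20]. What fails is the use of the posterior to explore it.

## 2. Notation and review of existing work

### 2.1. Notation and estimands

Let $T$ be a binary treatment, $U=(S(0),S(1))$ the potential intermediates, and $Y(0),Y(1)$ the potential outcomes. The covariates $X\in\mathbb R^p$ may be absent. If present, they have a density and finite moments of all orders. The data $\mathcal D$ are $n$ independent copies of $(T,S(T),X,Y(T))$, and we assume treatment ignorability and positivity. The estimand is
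$$PCE(u,x)=E\{Y(1)-Y(0)\mid U=u,X=x\}.$$

Given $X$, the pair $U$ is bivariate normal with affine mean, constant covariance and correlation $\rho\in(-1,1)$. We take this distribution to be known. Put $V_t=(S(t),X)$, and let $Z_t$ be the standardized residual of $S(1-t)$ given $V_t$. Then $Z_t$ is standard normal and independent of $(V_t,T)$.

### 2.2. Polynomial outcome models

We study
$$Y(t)=m_t(V_t)+w_t(V_t,Z_t)+\sigma\varepsilon_t,\qquad m_t\in\mathcal M_t,\quad w_t\in\mathcal W_t, \tag{1}$$
where the errors are standard normal and independent of $(U,X,T)$. The sets $\mathcal M_t$ and $\mathcal W_t$ are finite-dimensional linear spaces of polynomials. Each $w\in\mathcal W_t$ satisfies $Ew(v,Z)=0$ for $Z\sim N(0,1)$, and $\mathcal W_t$ contains the function $z$. Principal ignorability holds in arm $t$ exactly when $w_t=0$.

This is a finite-dimensional version of the model in Section 7 of [20], with arm-specific covariate effects. Without covariates, their linear model is the case of affine $m_t$ and $w_t=b_tz$. In their notation, $b_t=\beta_{t,1-t}\sigma_{s,1-t}\sqrt{1-\rho^2}$.

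Write $\theta=(m_0,w_0,m_1,w_1,\sigma^2)\in\Theta$, and mark true values by an asterisk. For a function attached to arm $t$, $\|\cdot\|$ is the $L^2$ norm given $T=t$. We write $\xi_n\asymp_P c_n$ if $\xi_n/c_n$ and $c_n/\xi_n$ are both $O_P(1)$.

**Assumption 1 (Prior).** The prior $\Pi$ has a probability density
$$\pi(\theta)=\|w_0\|^{a_0}\|w_1\|^{a_1}\pi_0(\theta),\qquad a_0,a_1\ge0,$$
where $\pi_0$ is continuous, positive and bounded on bounded sets.

We call the prior *ordinary* if $a_0=a_1=0$. The normal and inverse gamma priors of [20] are ordinary. Positive exponents give nonlocal priors in the sense of [9].

### 2.3. The partial identification region

Say that $\theta^*$ has a *linear violation* if $w_t^*=b_t^*z$ in both arms, for constants $b_t^*$. The residual variances are then $\tau_t=\sigma^{*2}+b_t^{*2}$. Put $\tau=\min(\tau_0,\tau_1)$.

**Proposition 1.** *If $\theta^*$ has a linear violation, the parameters giving the same observed distribution are*
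$$m_t=m_t^*,\qquad 0<\sigma^2\le\tau,\qquad w_t=\pm\sqrt{\tau_t-\sigma^2}\,z\qquad(t=0,1). \tag{2}$$
*For every other $\theta^*$, the variance $\sigma^2$ is identified.*

Region (2) is that of Proposition 1 in [20], so enlarging the model neither widens nor narrows it. The second statement is an instance of the familiar fact that the linear Gaussian case is exceptional in latent variable regression [14, 16].

Let $\Theta^\dagger$ be the end of (2) at which $\sigma^2=\tau$, and let $A=\{t:\tau_t=\tau\}$. The set $\Theta^\dagger$ has one or two points. At these points principal ignorability holds in every arm of $A$.

## 3. Posterior collapse when principal ignorability fails

### 3.1. A weighted count of terms

In the linear model, the likelihood depends only on $m_t$ and $\tilde\tau_t=\sigma^2+b_t^2$. Given these quantities and the signs of $b_0,b_1$, a change of variables shows that the posterior density of $\sigma^2$ is proportional to
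$$\pi(\theta)\big\{(\tilde\tau_0-\sigma^2)(\tilde\tau_1-\sigma^2)\big\}^{-1/2}.$$
Under an ordinary prior, this is integrable at its upper end when $\tilde\tau_0\ne\tilde\tau_1$, and not when $\tilde\tau_0=\tilde\tau_1$. Additional terms strengthen the singularity, by an amount that we now define.

**Definition 1.** Expand $w\in\mathcal W_t$ in Hermite polynomials as $w=\sum_{k\ge1}w^{(k)}(v)\mathrm{He}_k(z)$. Let $\mathcal W_t^{(k)}$ be the subspace on which $w^{(l)}=0$ for all $l<k$. Put
$$d_t=\dim\mathcal W_t,\qquad \kappa_t=\sum_{k\ge1}\dim\mathcal W_t^{(k)}.$$
Let $d$, $\kappa$ and $a$ be the sums of $d_t$, $\kappa_t$ and $a_t$ over $t\in A$. Let $D$ be the largest degree in $z$ among the spaces $\mathcal W_t$, $t\in A$.

Thus $\kappa_t\ge d_t$, and $\kappa_t=1$ only when $\mathcal W_t$ is spanned by $z$. If arm $t$ is modeled by all polynomials of degree at most $D$ in $(S(0),S(1),X)$, then $\kappa_t=\binom{D+p+2}{p+3}$.

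The intuition for $\kappa$ is as follows. When $w_t=rz$, adding a term of Hermite order $k$ changes the observed distribution by about $r^k$ times its coefficient. The data therefore tolerate a coefficient of size $n^{-1/2}r^{-k}$. Since $|d\sigma^2|=2r\,dr$, the tolerated prior mass is proportional to $r^{a+1-\kappa}dr$. This diverges at zero when $\kappa\ge a+2$.

### 3.2. Concentration at the end of the region

Define
$$H_n=\begin{cases}1,&\kappa<a+2,\\ \log n,&\kappa=a+2,\\ n^{\gamma},&\kappa>a+2,\end{cases}\qquad \gamma=\max\Big\{\frac{d-a-2}{4},\ \frac{\kappa-a-2}{4D}\Big\}.$$

**Theorem 1.** *Under Model (1) and Assumption 1, suppose that $\theta^*$ has a linear violation and $\kappa\ge a+2$. There is a constant $C$ such that, for every sequence $\delta_n\in(0,1]$,*
$$\Pi\{\operatorname{dist}(\theta,\Theta^\dagger)>\delta_n\mid\mathcal D\}=O_P\big(\delta_n^{-C}/H_n\big). \tag{3}$$
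*The bound also holds for truncated priors, in the following sense. Fix signs $\varsigma_0,\varsigma_1$, and let $\theta^\dagger\in\Theta^\dagger$ have $w_t=\varsigma_t\sqrt{\tau_t-\tau}\,z$. The prior may be restricted to any set, possibly data dependent, that with probability tending to one contains every $\theta$ in a fixed neighborhood of $\theta^\dagger$ with $\varsigma_tE(w_tZ_t\mid T=t)>0$ for both $t$.*

The limit is the same whichever point of (2) generated the data. When $\kappa>a+2$, the posterior contracts to $\Theta^\dagger$ at a polynomial rate.

The second part covers sign constraints on the linear coefficients. It also covers an estimated lower bound on $\sigma^2$ whose limit is below $\tau$. These are the forms in which [20] impose their two assumptions. Such constraints discard large violations, or violations of the wrong sign, whereas the posterior drifts toward small ones.

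Together with Theorem 2 below, Theorem 1 gives a complete answer for ordinary priors.

**Corollary 1.** *Under Model (1), let the prior be ordinary.*

1. *If $\theta^*$ has a linear violation, the posterior concentrates on $\Theta^\dagger$ unless $\tau_0\ne\tau_1$ and $d_t=1$ in the arm with the smaller $\tau_t$. In that exceptional case, $\Pi(\sigma^2\in I\mid\mathcal D)\asymp_P1$ for every nondegenerate compact interval $I\subset(0,\tau)$.*
2. *At every other $\theta^*$, the posterior of $\sigma^2$ is consistent.*

*Hence the posterior of $\sigma^2$ converges to a point mass at every $\theta^*\in\Theta$ if and only if $\min(d_0,d_1)\ge2$.*

Once each arm has one extra term, the posterior of $\sigma^2$ concentrates whether or not $\sigma^2$ is identified.

### 3.3. Consequences for principal causal effects

Let $v_t$ and $z_t$ be the values of $V_t$ and $Z_t$ at $(U,X)=(u,x)$. Under principal ignorability one would report $PCE^{PI}=m_1^*(v_1)-m_0^*(v_0)$. The true effect is $PCE^{PI}+b_1^*z_1-b_0^*z_0$.

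**Corollary 2.** *Under the conditions of Theorem 1, label the arms so that $\tau_0\le\tau_1$. The posterior of $PCE(u,x)$ concentrates on the values $PCE^{PI}\pm\sqrt{\tau_1-\tau_0}\,z_1$. Equal-tailed credible intervals of any fixed level below one have coverage tending to zero whenever*
$$|b_1^*z_1-b_0^*z_0|>\sqrt{\tau_1-\tau_0}\,|z_1|.$$
*If $b_0^*\ne0$, this holds on a nonempty open set of principal strata.*

The collapse also occurs along sequences $\theta_n^*=\theta^*+O(n^{-1/2})$. With $Z_T$ observed, these are local alternatives in a normal linear regression. The observed data distributions are therefore contiguous, and (3) carries over.

Nor is knowledge of $\rho$ essential. Consider the model of all polynomials of degree at most $D$ in $(S(0),S(1),X)$, with independent normal priors on the coefficients and an inverse gamma prior on $\sigma^2$. Give $\rho$ an independent prior supported on a compact subset of $(-1,1)$. The likelihood depends on the unknowns only through $\theta$, and integrating out $\rho$ leaves an ordinary prior for $\theta$. The conclusions about $\theta$ are unchanged.

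## 4. Exact rates and alternative priors

Call $\mathcal W_t$ a *varying-coefficient* space if its elements have the form $b(v)z$. This includes the linear model, and models in which the slope on the unobserved intermediate changes with the observed intermediate or the covariates.

**Theorem 2.** *Under Model (1) and Assumption 1, suppose that $\theta^*$ has a linear violation. Let $I\subset(0,\tau)$ be a nondegenerate compact interval.*

*(a) Suppose $\mathcal W_t$ is a varying-coefficient space for each $t\in A$, so that $\kappa=d$. Then $\Pi(\sigma^2\in I\mid\mathcal D)\asymp_P1/H_n$. For every sequence with $n^{-1/4}\le r_n\le\sqrt\tau/3$,*
$$\Pi(r_n^2\le\tau-\sigma^2\le4r_n^2\mid\mathcal D)\asymp_P r_n^{\,a+2-d}/H_n. \tag{4}$$

*(b) For arbitrary polynomial spaces there is a finite $a^*$, depending only on those spaces, such that $\Pi(\sigma^2\in I\mid\mathcal D)\asymp_P1$ whenever $a\ge a^*$.*

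Part (a) shows that neither the threshold in Theorem 1 nor its rate for fixed $\delta$ can be improved in varying-coefficient models. When $d>a+2$, violations of order $n^{-1/4}$ carry a nonvanishing share of the posterior. When $d=a+2$, every dyadic scale between $n^{-1/4}$ and a constant carries mass of order $1/\log n$.

The two theorems also say what a repair costs. Within Assumption 1, avoiding collapse always requires $a>\kappa-2$. This order suffices for varying-coefficient models, and some finite order suffices in general. For the model of all polynomials of degree $D$, with unequal residual variances, the prior must vanish at principal ignorability to order greater than $\binom{D+p+2}{p+3}-2$.

## 5. An example with no treatment effect

Take no covariates. Let $S(0)$ and $S(1)$ be standard normal with $\rho=1/2$, the correlation used in the data analysis of [20], and let
$$Y(0)=Y(1)=S(0)+S(1)+\varepsilon,\qquad\varepsilon\sim N(0,1).$$
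Treatment changes no outcome, so every principal causal effect is zero. The same sign assumption holds. The dominant observed effect assumption also holds, since the partial $R^2$ of the unobserved intermediate is $3/7$ and the $R^2$ of the observed one is $9/16$.

Here $m_t^*(s)=3s/2$, $b_t^*=\sqrt3/2$ and $\tau_0=\tau_1=7/4$. Thus $\kappa\ge2$ in every model (1) that contains the truth. Under any ordinary prior, Corollary 2 shows that the posterior of $PCE(s_0,s_1)$ converges to a point mass at
$$\tfrac32(s_1-s_0).$$
This limit vanishes when treatment leaves the intermediate unchanged, and it increases with the effect on the intermediate. That pattern is the usual evidence for a valid surrogate. The table gives the speed of collapse for a small fixed $\delta$.

| Basis of $\mathcal W_0=\mathcal W_1$ | $d$ | $\kappa$ | Posterior mass farther than $\delta$ from $\Theta^\dagger$ |
|---|---|---|---|
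| $z$ | 2 | 2 | $\asymp_P 1/\log n$ |
| $z,\ sz$ | 4 | 4 | $\asymp_P n^{-1/2}$ |
| $z,\ sz,\ z^2-1$ | 6 | 8 | $O_P(n^{-1})$ |

The first row is the linear model of [20], where the collapse is very slow. Their simulation designs cannot reveal it. They have unequal residual variances and set $\beta_{01}=0$, which places the truth in $\Theta^\dagger$.

## 6. Discussion

Adding terms to an outcome model is usually regarded as the cautious choice. In Model (1) with a linear violation, it leaves the partial identification region unchanged and removes the posterior's uncertainty about the size of the violation. A narrow credible interval from such a model is therefore not evidence that the effect is identified. Region (2) can instead be estimated directly, or $\sigma^2$ can be varied as a sensitivity parameter.

Our results are asymptotic, and they rely on Gaussian strata and errors. We have not treated discrete covariates or infinite-dimensional priors. Outside varying-coefficient models, the rate in Theorem 1 is only an upper bound, and the critical value of $a$ is only located between $\kappa-2$ and $a^*$. Finally, preventing collapse does not by itself give credible intervals their nominal coverage [12].

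## Appendix A. Proofs

We use two facts throughout. On a finite-dimensional space of random variables with all moments finite, all $L^k$ norms are equivalent. Also, a polynomial in $(V_t,Z_t)$ that vanishes almost surely given $T=t$ is the zero polynomial. Positive constants $c,C$ may change from line to line.

### A.1. Proof of Proposition 1

**Lemma 1.** *Let $f$ be a real polynomial. Suppose $f(Z)$ has the distribution of $W+\delta\varepsilon$, where $\delta>0$ and $\varepsilon\sim N(0,1)$ is independent of $W$. Then $f$ has degree one.*

*Proof.* The distribution function $F$ of $W+\delta\varepsilon$ lies strictly between 0 and 1, and it extends to an entire function. Hence $f$ is unbounded above and below, so its degree is odd. Replacing $z$ by $-z$ if necessary, assume its leading coefficient is positive.

For all large real $z$ we have $\{f\le f(z)\}=(-\infty,z]$, and so $F(f(z))=\Phi(z)$. Both sides are entire, so they agree on $\mathbb C$. Differentiating gives $F'(f(z))f'(z)=(2\pi)^{-1/2}e^{-z^2/2}\ne0$. Thus $f'$ has no complex root and is constant. ∎

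Suppose $\theta$ and $\theta'$ give the same distribution, with $0\le\sigma<\sigma'$, and put $\delta^2=\sigma'^2-\sigma^2$. The conditional means agree, so $m_t=m_t'$. Dividing conditional characteristic functions shows that $w_t(v,Z)$ is distributed as $w_t'(v,Z)+\delta\varepsilon$, for almost every $v$.

Lemma 1 gives $w_t=b(v)z$. A second division gives $w_t'(v,Z)\sim N(0,b(v)^2-\delta^2)$, so $w_t'=b'(v)z$ by the same lemma. The polynomial identity $(b-b')(b+b')=\delta^2$ forces $b$ and $b'$ to be constant. Both parameters therefore have linear violations. This proves the second statement, even if $\sigma=0$ is allowed.

If $\theta^*$ has a linear violation, the same division shows that an equivalent $\theta$ has $m_t=m_t^*$, $\sigma^2\le\tau_t$ and $w_t(v,Z)\sim N(0,\tau_t-\sigma^2)$. Lemma 1 then gives (2). The converse is immediate. ∎

### A.2. Lower bounds on the marginal likelihood

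In Sections A.2–A.5, $\theta^*$ has a linear violation. We combine prior mass bounds with tests, following the general scheme of [5, 17]. Put
$$\nu=n^{-1/2},\qquad q=\sum_t(\dim\mathcal M_t+d_t),\qquad h_t=m_t-m_t^*+w_t,$$
$$\lambda_t=\tau_t-\sigma^2,\qquad\lambda=\tau-\sigma^2.$$
Write $r_t=\sqrt{\lambda_t}$ and $r=\sqrt\lambda$ when these are real. Note that $r_t=r$ for $t\in A$.

Let $L_n(\theta)$ be the likelihood ratio of $\theta$ to $\theta^*$, and put $\mathcal E_n(B)=\int_BL_n\,d\Pi$. Then $\Pi(B\mid\mathcal D)=\mathcal E_n(B)/\mathcal E_n(\Theta)$. Let $\mathrm{KL}(\theta)=-E_*\log L_1(\theta)$. We write $\xi_n\gtrsim_Pc_n$ if $c_n/\xi_n=O_P(1)$.

**Lemma 2.** *Fix $s_0\in(0,\tau)$ and signs $\varsigma_t$. For $\sigma^2\in[s_0,\tau]$, write $h_t=\varsigma_tr_tz+u_t$ with $u_t=\sum_{k\ge0}u_t^{(k)}(v)\mathrm{He}_k(z)$. If $\|u_t\|\le1$ for both $t$, then*
$$\mathrm{KL}(\theta)\le C\sum_t\Big\{\sum_{k\ge0}r_t^{2k}\|u_t^{(k)}\|^2+\|u_t\|^4\Big\}.$$

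*Proof.* It suffices to treat one arm. Write $u=u_t(V,Z)$ and $R=\varsigma_tr_tZ+\sigma\varepsilon$. Then $R\sim N(0,\tau_t)$ is independent of $V$, as is the true residual. The likelihood ratio at $(V,R)$ is
$$\Lambda=E(e^G\mid V,R),\qquad G=\frac{u\varepsilon}{\sigma}-\frac{u^2}{2\sigma^2}.$$

Put $B=E(G+G^2/2+G^3/6\mid V,R)$. The inequality $e^x\ge1+x+x^2/2+x^3/6$ gives $\Lambda\ge1+B$. On $\{B\ge-1/2\}$, this yields $-\log\Lambda\le-B+B^2$. On $\{B<-1/2\}$, Jensen's inequality yields $-\log\Lambda\le|E(G\mid V,R)|\le4B^2|E(G\mid V,R)|$, and there $-B+B^2>0$. Consequently
$$-E\log\Lambda\le-EB+\|B\|_2^2+4\|B\|_4^2\|G\|_2. \tag{5}$$

Given $(V,Z)$, we have $G\sim N(-s/2,s)$ with $s=u^2/\sigma^2$. Therefore $-EB=E(s^2/8+s^3/48)\le C\|u\|^4$. Norm equivalence also gives $\|G\|_2\le C$ and
$$\|B\|_4\le\sigma^{-1}\|E(u\varepsilon\mid V,R)\|_4+C\|u\|^2.$$

Put $\alpha=\varsigma_tr_t/\sqrt{\tau_t}$ and $\alpha'=\sigma/\sqrt{\tau_t}$. With $y=\alpha x+\alpha'x'$,
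$$E\big(e^{xZ+x'\varepsilon-(x^2+x'^2)/2}\mid R\big)=e^{yR/\sqrt{\tau_t}-y^2/2}.$$
Comparing coefficients of $x^kx'$ gives $E\{\mathrm{He}_k(Z)\varepsilon\mid R\}=\alpha^k\alpha'\mathrm{He}_{k+1}(R/\sqrt{\tau_t})$. Hence $\|B\|_4\le C(\sum_kr_t^k\|u_t^{(k)}\|+\|u\|^2)$. Substituting in (5) proves the lemma. ∎

For each $t\in A$, choose a basis of $\mathcal W_t$ that contains a basis of every $\mathcal W_t^{(k)}$. The *order* of a basis element is the largest $k$ for which it lies in $\mathcal W_t^{(k)}$. The orders $k_1,\dots,k_d$ lie between 1 and $D$, and they sum to $\kappa$.

**Lemma 3.** *Fix $\bar r\in(0,\sqrt\tau)$ and signs $\varsigma_t$. For any nondegenerate intervals $I_n\subset[n^{-1/4},\bar r]$, there are sets $B_n\subset\{r\in I_n\}$ with*
$$\mathcal E_n(B_n)\gtrsim_P\nu^q\int_{I_n}r^{a+1}\prod_{j=1}^d\min(r^{-k_j},n^{1/4})\,dr. \tag{6}$$
*For $I_n=[n^{-1/4},\bar r]$, the right side is at least $c\nu^qH_n$ for large $n$.*

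*Proof.* Fix a small $\eta>0$. Let $B_n$ consist of the parameters with $r\in I_n$ that satisfy the following bounds.

- Each coefficient of $m_t-m_t^*$ is at most $\eta\nu$ in absolute value.
- For $t\notin A$, so is each coefficient of $w_t-\varsigma_tr_tz$.
- For $t\in A$, the coefficient of $w_t-\varsigma_trz$ on a basis element of order $k_j$ is at most $\eta\nu\min(r^{-k_j},n^{1/4})$ in absolute value.

On $B_n$ we have $\|u_t\|\le C\eta\nu^{1/2}$. For $t\in A$, only basis elements of order $k_j\le k$ contribute to $u_t^{(k)}$ when $k\ge1$. Thus $r_t^k\|u_t^{(k)}\|\le C\nu$ for all $k$ and both arms. Lemma 2 gives $\mathrm{KL}\le C/n$ on $B_n$.

Since $\nu^{1/2}\le r$, a small $\eta$ ensures that
$$\|w_t-\varsigma_tr_tz\|\le r_t/2\quad\text{on }B_n. \tag{7}$$
The sets $B_n$ lie in a fixed compact subset of $\Theta$, so $\pi\ge cr^a$ on them. Integrating first over the coefficients, and then using $|d\sigma^2|=2r\,dr$, shows that $\Pi(B_n)$ is at least a constant times the right side of (6).

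By Jensen's inequality, $\log\{\mathcal E_n(B_n)/\Pi(B_n)\}$ is at least the average of $\log L_n$ under $\Pi(\cdot\mid B_n)$. We have $E_*(\log L_n)_+\le E_*L_n=1$, so $E_*(\log L_n)_-\le n\mathrm{KL}+1\le C$ on $B_n$. Fubini's theorem and Markov's inequality give (6).

For $r\ge n^{-1/(4D)}$, the integrand in (6) equals $r^{a+1-\kappa}$. This range contributes order $1$, $\log n$ or $n^{(\kappa-a-2)/(4D)}$ in the three cases defining $H_n$. The range $[n^{-1/4},2n^{-1/4}]$ contributes at least $cn^{(d-a-2)/4}$. ∎

### A.3. Upper bounds on the marginal likelihood

Define $\mathrm{He}_j(x;\lambda)$ by $e^{sx-\lambda s^2/2}=\sum_j\mathrm{He}_j(x;\lambda)s^j/j!$. These polynomials remove Gaussian noise from moments, as in [10]:
$$E\,\mathrm{He}_j(x+\sigma\varepsilon;\tau_t)=\mathrm{He}_j(x;\lambda_t).$$
Let $M_j(h,\lambda)$ be the polynomial $v\mapsto E\,\mathrm{He}_j(h(v,Z);\lambda)$. For an integer $J\ge2$, put
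$$\Delta_t=\sum_{j=1}^J\|M_j(h_t,\lambda_t)\|,\qquad\Delta=\Delta_0+\Delta_1.$$
Since $M_1(h_t,\lambda_t)=m_t-m_t^*$ and $M_2(h,\lambda)=Eh(\cdot,Z)^2-\lambda$, we have
$$\Delta_t\ge\|m_t-m_t^*\|,\qquad\Delta_t\ge\big|\|h_t\|^2-\lambda_t\big|. \tag{8}$$

**Lemma 4.** *There is a $J$, depending only on the spaces, such that whenever $\lambda_t>0$,*
$$\Delta_t\ge c\,r_t^{J-1}\min_\pm\|h_t\mp r_tz\|. \tag{9}$$
*If $\mathcal W_t$ is a varying-coefficient space, then on bounded sets we also have*
$$\Delta_t\ge c\,r_t\min_\pm\|w_t\mp r_tz\|. \tag{10}$$

*Proof.* Let $h\in\mathcal M_t+\mathcal W_t$, and suppose $M_j(h,1)=0$ for all $j\ge1$. Then $h(v,Z)$ has the moments of $N(0,1)$, and hence that distribution, for every $v$. By Lemma 1, $h=\pm z$.

These equations are polynomial in the coefficients of $h$. By Hilbert's basis theorem, those with $j\le J$ already imply $h=\pm z$, for some finite $J$. Take one $J$ for both arms, larger than every degree in $z$.

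The derivative of $M_j(\cdot,1)$ at $\pm z$ in the direction $u$ is
$$jE\{\mathrm{He}_{j-1}(\pm Z)u(v,Z)\}=(\pm1)^{j-1}j!\,u^{(j-1)}(v).$$
The derivative of $(M_1,\dots,M_J)$ is therefore injective. It follows that
$$\sum_{j\le J}\|M_j(h,1)\|\ge c\min_\pm\|h\mp z\|$$
near $\pm z$. The same inequality holds for large $h$ because $\|M_2(h,1)\|\ge\|h\|^2-1$. On the remaining compact set it holds because the left side is continuous and positive. Now (9) follows from $M_j(r_th,r_t^2)=r_t^jM_j(h,1)$ and $r_t\le\sqrt{\tau_t}$.

For (10), write $w_t=b(v)z$. Then $M_2=M_1^2+b^2-r_t^2$, so $\|b^2-r_t^2\|\le C\Delta_t$ on bounded sets. On a finite-dimensional space of polynomials, $\|fg\|\ge c\|f\|\|g\|$. This follows from compactness of the unit sphere, because a product of nonzero polynomials is nonzero. Apply it to $b-r_t$ and $b+r_t$, one of which has norm at least $r_t$. ∎

**Lemma 5.** *There is a bounded set $\Theta_0$ such that, for every $Q\ge2$ and all nonrandom Borel sets $B_n$,*
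$$\mathcal E_n(B_n)=O_P\Big(\int_{B_n\cap\Theta_0}(1+\Delta/\nu)^{-Q}\,d\Pi+e^{-cn}\Big).$$

*Proof.* Put $R=Y-m_T^*(V_T)$. For each arm, take an orthonormal basis $\{g\}$ of a finite-dimensional polynomial space containing every possible $M_j(h_t,\lambda_t)$ with $j\le J$. Let $\Psi$ be the vector with coordinates
$$1\{T=t\}\,g(V_t)\,\mathrm{He}_j(R;\tau_t),\qquad 1\le j\le J.$$
Then $c\Delta\le|E_\theta\Psi|\le C\Delta$, and $E_*\Psi=0$. With bars denoting sample averages, define
$$\Omega_n=\{|\bar\Psi|\le K\nu,\ \overline{R^2}\le\tau_0+\tau_1\}.$$
Since $E_*R^2<\tau_0+\tau_1$, Chebyshev's inequality gives $P_*(\Omega_n^c)\le C/K^2+o(1)$. Moreover,
$$E_*\{1_{\Omega_n}\mathcal E_n(B_n)\}=\int_{B_n}P_\theta(\Omega_n)\,d\Pi.$$

Let $\Theta_0=\{E_\theta R^2\le2(\tau_0+\tau_1)\}$. It is bounded because $E_\theta R^2=\sigma^2+\sum_tP(T=t)\|h_t\|^2$. On $\Theta_0$, every moment of $\Psi$ is uniformly bounded. The Marcinkiewicz–Zygmund inequality gives $E_\theta|\bar\Psi-E_\theta\Psi|^Q\le C\nu^Q$. Hence $P_\theta(\Omega_n)\le C_{K,Q}(1+\Delta/\nu)^{-Q}$ on $\Theta_0$.

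Outside $\Theta_0$, the event $\Omega_n$ implies $\overline{R^2}\le E_\theta R^2/2$. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, bounds the probability of this by $\exp\{-n(E_\theta R^2)^2/(8E_\theta R^4)\}$. The variables $h_T(V_T,Z_T)+\sigma\varepsilon_T$ lie in a finite-dimensional space, so this is at most $e^{-cn}$.

The lemma follows by taking $K$ large and applying Markov's inequality on $\Omega_n$. ∎

### A.4. Proof of Theorem 1

Write $\delta=\delta_n$, and fix a small $\eta>0$. Suppose $\Delta<\eta\delta^2$ and $\lambda<\eta\delta^2$. Applying (8) to an arm in $A$ gives $|\lambda|<\eta\delta^2$ and $\|h_t\|^2<2\eta\delta^2$ for $t\in A$. For $t\notin A$, the quantity $r_t$ is then bounded away from zero, and (9) gives
$$\min_\pm\|h_t\mp\sqrt{\tau_t-\tau}\,z\|\le C\eta\delta^2.$$
For small enough $\eta$, it follows that
$$\{\operatorname{dist}(\theta,\Theta^\dagger)>\delta\}\subset\{\Delta\ge\eta\delta^2\}\cup\{\lambda\ge\eta\delta^2\}.$$

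Apply Lemma 5 with $Q=q+1$. The integral over the first set is at most $C(\nu/\delta^2)^q$. On the second set, $r_t\ge\sqrt\eta\,\delta$ in both arms, so (9) gives
$$\Delta\ge c\,\delta^{J-1}\sum_t\min_\pm\|h_t\mp r_tz\|.$$
Fix $\sigma^2$ and split according to the four choices of signs. Since $\pi$ is bounded on $\Theta_0$, the integral over the $q$ coefficients is at most $C(\nu\delta^{1-J})^q$. Integrating over $\sigma^2<\tau$ gives
$$\mathcal E_n\{\operatorname{dist}(\theta,\Theta^\dagger)>\delta\}=O_P\big(\nu^q\delta^{-q\max(2,J-1)}\big).$$
Lemma 3 gives $\mathcal E_n(\Theta)\gtrsim_P\nu^qH_n$, and (3) follows.

Truncation can only decrease the unnormalized numerator. For small $\bar r$ and large $n$, the sets $B_n$ of Lemma 3 lie in the given neighborhood of $\theta^\dagger$. By (7) they satisfy the sign constraints. The lower bound on the denominator therefore still holds. ∎

### A.5. Proof of Theorem 2

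Take $Q>q+a+2$ in Lemma 5. All integrals below are over $\Theta_0$, and each $\mp$ denotes the minimizing sign.

*Part (a).* First fix $\sigma^2$ with $\lambda\ge\nu$. Let $x$ collect the coefficients of

- $(m_t-m_t^*)/\nu$ for both arms,
- $r(w_t\mp rz)/\nu$ for $t\in A$,
- $(w_t\mp r_tz)/\nu$ for $t\notin A$.

By (8)–(10), $\Delta/\nu\ge c|x|$. Since $\nu/r\le r$, we also have $\pi\le Cr^a(1+|x|)^a$. The Jacobian is $\nu^qr^{-d}$. Hence, for intervals $I_n\subset[n^{-1/4},\sqrt\tau)$,
$$\mathcal E_n(r\in I_n)=O_P\Big(\nu^q\int_{I_n}r^{a+1-d}\,dr+e^{-cn}\Big). \tag{11}$$

Next consider $\lambda<\nu$. By (8), $\Delta\ge\|w_t\|^2+|\lambda|-2\nu$ for $t\in A$. If an arm $t\notin A$ has $\lambda_t<(\tau_t-\tau)/2$, then $\lambda\le-c$ and $\Delta\ge c$. Such parameters contribute $O(\nu^Q)$.

On the remaining set, let $x$ collect $\lambda/\nu$ and the coefficients of $(m_t-m_t^*)/\nu$, of $w_t/\sqrt\nu$ for $t\in A$, and of $(w_t\mp r_tz)/\nu$ for $t\notin A$. By (8) and (9), $1+\Delta/\nu\ge c(1+|x|)$. Also $\pi\le C\nu^{a/2}(1+|x|)^a$, and the Jacobian is $\nu^{q+1-d/2}$. This set contributes at most $C\nu^qn^{(d-a-2)/4}\le C\nu^qH_n$.

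Combining these bounds with (11) and Lemma 3 gives $\mathcal E_n(\Theta)\asymp_P\nu^qH_n$. Every $k_j$ equals one, so the integrals in (6) and (11) coincide. Taking $I_n=[r_n,2r_n]$ proves (4). Taking the fixed interval of values of $r$ that corresponds to $I$ proves the first claim.

*Part (b).* Take $a^*=qJ$. Lemma 3 gives $\mathcal E_n(\sigma^2\in I)\gtrsim_P\nu^q$, so it suffices to show that $\mathcal E_n(\Theta)=O_P(\nu^q)$.

Fix $\sigma^2$ with $\lambda\ge\nu^{2/J}$, and let $x$ collect the coefficients of $r^{J-1}(h_t\mp r_tz)/\nu$. By (9), $\Delta/\nu\ge c|x|$. Since $\nu r^{1-J}\le r$, we have $\pi\le Cr^a(1+|x|)^a$. The integral over the coefficients is at most $C\nu^qr^{a-q(J-1)}\le C\nu^q$.

If $\lambda<\nu^{2/J}$, then (8) gives $\|w_t\|^2\le\nu^{2/J}(1+\Delta/\nu)$ for $t\in A$. Thus $\pi\cdot(1+\Delta/\nu)^{-Q}\le C\nu^{a/J}\le C\nu^q$. Integrating over the bounded set $\Theta_0$ completes the proof. ∎

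### A.6. Proofs of Corollaries 1 and 2

For an ordinary prior, $a=0$. The exceptional case in Corollary 1 is exactly $\kappa=1$. Theorem 1 covers $\kappa\ge2$, and Theorem 2(a) covers $\kappa=1$.

For part 2 we use Schwartz's theorem [17]: if $\Pi(\mathrm{KL}<\eta)>0$ for every $\eta>0$, the posterior of the observed data distribution is consistent in the weak topology. The condition holds here. Indeed, $\mathrm{KL}(\theta)$ is at most the divergence between the two normal regressions obtained by also observing $Z_T$, and that divergence tends to zero as $\theta\to\theta^*$.

It remains to show that $P_{\theta_k}\to P_{\theta^*}$ weakly implies $\sigma_k\to\sigma^*$. With $R=Y-m_T^*(V_T)$, norm equivalence and the Paley–Zygmund inequality give $P_\theta(R^2\ge E_\theta R^2/2)\ge c$ for all $\theta$. Tightness therefore makes $\theta_k$ bounded. Any limit point, possibly with $\sigma=0$, has the same observed distribution as $\theta^*$. By Section A.1, its error variance is $\sigma^{*2}$.

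The last statement of Corollary 1 follows from parts 1 and 2. For necessity, if $d_t=1$, choose a linear violation with $\tau_t<\tau_{1-t}$.

For Corollary 2, $PCE(u,x)$ is a continuous function of $\theta$, and its values on $\Theta^\dagger$ are the stated ones. By Theorem 1, both limits of an equal-tailed interval lie in any given neighborhood of the segment joining these values, with probability tending to one. The stated inequality places the true effect outside that segment. Finally, $u\mapsto(z_0,z_1)$ is an affine bijection because $|\rho|<1$. If $b_0^*\ne0$, the inequality holds near every point with $z_1=0$ and $z_0\ne0$. ∎
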